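# The Tradeoff Between the Two Layers in Hierarchical Cache-Aided Linear Function Retrieval with Large Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hierarchical caching system, a server reaches $K_1K_2$ cache-aided users through $K_1$ cache-aided mirror sites. Kong, Wu and Cheng studied secure and private linear function retrieval in this system. They proved that one of their schemes has the optimal first-layer load under uncoded placement at finitely many memory pairs. In this paper we bound the two loads $R_1,R_2$ jointly, for all memory sizes and without assuming uncoded placement. Our results concern the limit of many files with fixed memory ratios. First, for all $K_1,K_2$, we give a secure and private scheme that comes within a factor of 4 of any code in both loads simultaneously, with the same memory ratios and no additive gap. For the first layer alone the factor is 2. Second, under linear placement we determine the memory-load region up to an additive $2\sqrt{R_2/K_2}$ in the user memory ratio, and hence exactly as $K_2\to\infty$. Third, we prove for arbitrary codes that minimizing $R_1$ can force $R_2$ to be $K_2/2$ times its own minimum.

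## I. Introduction

Coded caching uses the contents stored by users to create multicast opportunities. Maddah-Ali and Niesen introduced it for a shared link, with a centralized scheme [2] (the MN scheme) and a decentralized scheme [3]. For large libraries and arbitrary placement, the MN scheme is optimal within a factor of 2, and it is exactly optimal when the caches hold about half of the library or more [4].

The $(K_1,K_2;M_1,M_2;N)$ hierarchical system was introduced in [5]. A server with $N$ files broadcasts to $K_1$ mirror sites, each caching $M_1$ files. Each mirror site broadcasts to its own $K_2$ users, each caching $M_2$ files. The loads of the two layers are $R_1$ and $R_2$. The authors of [5] showed that both can be minimized together up to a multiplicative and an additive gap. Improved schemes appeared in [6], [7].

Content security [8], linear function retrieval [9] and demand privacy were combined for one layer in [10]. Kong, Wu and Cheng [1] brought these requirements to the hierarchical system through hierarchical placement delivery arrays (HPDAs). With $K=K_1K_2$ and $K_2\le t\le K$, their grouping scheme [1, Theorem 2 and Corollary 2] has the following parameters, apart from memory for keys:

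$$
\frac{M_1}{N}=\frac{\binom{K-K_2}{t-K_2}}{\binom Kt},\quad
\frac{M_2}{N}=\frac tK-\frac{M_1}{N},\quad
R_1^{\rm G}=\frac{K-t}{t+1},\quad
R_2^{\rm G}=R_1^{\rm G}-\frac{\binom{K-K_2}{t+1}}{\binom Kt}+K_2\frac{M_1}{N}. \tag{1}
$$

They proved that $R_1^{\rm G}$ is optimal under uncoded placement. This leaves open the other memory pairs, the second layer, and coded caches, including those of their own secure schemes. They also observed that their smallest $R_1$ comes with a large $R_2$, but did not prove this necessary. Later work reduced the subpacketization [11] and designed coded placements [12]. For the related one-hop network with shared and private caches, optimality is known in certain memory regimes [13].

### A. Contribution and Paper Organization

We let $N\to\infty$ with $K_1$, $K_2$ and the memory ratios fixed. Our results are as follows.

- We give a secure and private linear function retrieval scheme for every memory pair (Theorem 1).
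- For any code, a member of this family with the same memory ratios has at most four times its load in each layer. The optimal first-layer load is determined within a factor of 2 (Theorem 2).
- Under linear placement and arbitrary delivery, we find the memory-load region in closed form as $K_2\to\infty$. In that limit it is within a factor of 2 in the loads for arbitrary placement (Theorem 3).
- For $K_1\ge2$ and $K/2\le t<K$, any code attaining $R_1^{\rm G}$ needs the load $R_2^{\rm G}$ up to an explicit term, which vanishes at $t=K-1$ (Theorem 4).

Section II defines the problem and Section III states the results. Sections IV to VII contain the proofs, and Section VIII concludes. Elementary estimates are proved in the Appendix.

### B. Notations

We write $[a]=\{1,\dots,a\}$, $a^+=\max\{a,0\}$ and $K=K_1K_2$. The users of mirror site $i$ form the set $\mathcal U_i$. The memory ratios are $m_1,m_2\in[0,1]$, and $\bar m=1-m_1$. Entropy is measured in files.

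## II. Problem Definitions

The library $\mathcal W=(W_1,\dots,W_N)$ consists of independent files, each uniform on $\mathbb F_q^B$. The server also has independent randomness $P$.

*1) Placement phase.* Mirror site $i$ stores $Z_i$, of at most $M_1B$ symbols. User $k$ stores $\widetilde Z_k$, of at most $M_2B$ symbols. Both are functions of $(\mathcal W,P)$. The placement is *linear* if, for each value of $P$, all caches are affine functions of $\mathcal W$. This includes uncoded placement, linear coding across files, and the keyed placements of [1].

*2) Delivery phase.* User $k$ requests $L_{\mathbf d_k}=\sum_n d_k^{(n)}W_n$. The demands $\mathcal D=(\mathbf d_k)_k$ are independent of each other and of $(\mathcal W,P)$. The server sends $X$, of at most $R_1B$ symbols. From $X$ and $Z_i$, mirror site $i$ forms $Y_i$, of at most $R_2B$ symbols. Each user $k\in\mathcal U_i$ must decode without error from $(Y_i,\widetilde Z_k,\mathbf d_k)$.

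A *secure and private scheme* (SP-scheme) also satisfies, for every set $\mathcal C$ of users,

$$I\big(\mathcal D,\mathcal W;\,X,(Y_i)_i\big)=0, \tag{2}$$

$$I\big((\mathbf d_k)_{k\notin\mathcal C};\,\mathcal W,X,(Y_i,Z_i)_i,(\widetilde Z_k,\mathbf d_k)_{k\in\mathcal C}\big)=0. \tag{3}$$

These imply the four security and privacy constraints of [1].

A tuple $(m_1,m_2,R_1,R_2)$ is *achievable* if there are codes with $N\to\infty$ whose memory ratios and loads exceed it by at most $o(1)$. The file length may depend on $N$. We use three closed regions, $\mathcal R_{\rm sp}\subseteq\mathcal R_{\rm lin}\subseteq\mathcal R$.

- $\mathcal R$ allows arbitrary codes. They need only serve single-file demands, with no security or privacy, and every node may know $\mathcal D$ and $P$.
- $\mathcal R_{\rm lin}$ is defined like $\mathcal R$, with linear placement.
- $\mathcal R_{\rm sp}$ requires SP-schemes for linear function retrieval with linear placement.

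## III. Main Results and Performance Analysis

Let $r_c(v)$ be the MN load for $K_2$ users. It is the convex piecewise linear function with $r_c(t/K_2)=(K_2-t)/(t+1)$ for $t=0,\dots,K_2$. Define

$$g(x)=\sum_{j=0}^{K_2-1}(1-x)^j,\qquad \rho_1(x)=\sum_{k=1}^{K}\bar m^{\lceil k/K_2\rceil}(1-x)^k,$$

$$\rho_2(x,v)=\bar m(1-x)g(x)+m_1r_c(v).$$

**Theorem 1.** For all $K_1,K_2$ and $m_1,x,v\in[0,1]$,

$$\big(m_1,\ \bar m x+m_1v,\ \rho_1(x),\ \rho_2(x,v)\big)\in\mathcal R_{\rm sp}.$$

Here a user stores a fraction $x$ of what its mirror site lacks and a fraction $v$ of what its mirror site holds.

**Theorem 2.** For all $K_1,K_2$ and every $(m_1,m_2,R_1,R_2)\in\mathcal R$:

(a) $R_1\ge\frac12\rho_1(x_0)$, where $x_0$ is the largest $x\in[0,1]$ with $\bar m x\le m_2$.

(b) $(m_1,m_2,4R_1,4R_2)\in\mathcal R_{\rm sp}$.

For $0<m_1<1$, define

$$\Gamma(R_1,R_2)=\frac{\bar m^2}{\bar m+R}+\frac{m_1^2}{m_1+R_2-R},\qquad R=\min\{R_1,\bar mR_2\}. \tag{4}$$

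**Theorem 3.** For all $K_1,K_2$ and $0<m_1<1$, the following hold for a tuple $(m_1,m_2,R_1,R_2)$.

(a) If $m_2\ge\Gamma(R_1,R_2)$, the tuple is in $\mathcal R_{\rm sp}$.

(b) If the tuple is in $\mathcal R_{\rm lin}$, then $m_2\ge\Gamma(R_1,R_2)-2\sqrt{R_2/K_2}$.

(c) If the tuple is in $\mathcal R$, then $m_2\ge\Gamma(2R_1,2R_2)-2\sqrt{R_2/K_2}$.

**Theorem 4.** Let $K_1\ge2$ and $K/2\le t\le K-1$, and let $m_1,m_2$ be the ratios in (1). Every $(m_1,m_2,R_1,R_2)\in\mathcal R$ has $R_1\ge R_1^{\rm G}$. If equality holds, then

$$R_2\ge R_2^{\rm G}-\frac{(K-t)(K-t-1)}{K_1(t+1)}.$$

In particular, for $t=K-1$ and large libraries, the load pair of the grouping scheme is Pareto optimal among all codes.

The bound on $R_1$ in Theorem 4 is a direct consequence of [4]. Our contribution there is the bound on $R_2$.

**Example 1.** Let $m_1=m_2=1/2$. Theorem 1 gives $R_1=0$ with $(x,v)=(1,0)$, and $R_2\le1$ with $x=v=1/2$. However, by Lemma 3(a) and (c) below, every tuple in $\mathcal R$ with $R_1=0$ has $R_2\ge K_2/2$. So the two separate minima cannot be approached together within any constant factor. The absence of tension in [5] therefore depends on its additive gap.

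As $K_2\to\infty$, Theorem 3 gives the exact boundary under linear placement, for every $K_1$:

$$R_2=R_1+\frac1{4R_1},\qquad 0<R_1\le\tfrac12.$$

## IV. Proof of Theorem 1

The scheme combines the product placement of [3] with a split of the user cache, as in [5]. Mirror sites cancel what they know, as in the HPDA schemes of [1]. Since $\mathcal R_{\rm sp}$ is closed, we may take $m_1,x,v$ rational in $(0,1)$. We choose $B$ so that all the fractions below give whole numbers of symbols.

### A. Placement Phase

For $T\subseteq\mathcal U_i$, put $p(T)=\bar m x^{|T|}(1-x)^{K_2-|T|}$. Let $p_0=p(\emptyset)$ and $\gamma=(1-p_0)/(\bar m-p_0)\ge1$. Define $\pi(\emptyset)=p_0$ and $\pi(T)=\gamma p(T)$ for $T\ne\emptyset$. Then $\pi$ is a probability distribution, and

$$p(T\setminus\{k\})=\mu\,\pi(T)\quad\text{for }k\in T,\qquad \mu=\frac{1-x}{\gamma x}. \tag{5}$$

For each mirror site $i$, give each of the $B$ symbol positions a *tag* $T\subseteq\mathcal U_i$ and declare it *marked* or *unmarked*. A fraction $p(T)$ of the positions has tag $T$ and is unmarked, and a fraction $\pi(T)-p(T)$ has tag $T$ and is marked. Joint frequencies over the mirror sites are products of these fractions.

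Mirror site $i$ stores, from every file, the positions marked for $i$. They form a fraction $m_1$. A user $k\in\mathcal U_i$ stores the positions that are unmarked for $i$ and whose $i$-th tag contains $k$. On the positions marked for $i$, the users in $\mathcal U_i$ use the MN placement with ratio $v$. The user memory ratio is $\bar m x+m_1v$.

### B. Delivery Phase

Take tags $\mathbf T=(T_1,\dots,T_{K_1})$, not all empty. For $k\in T_i$, let $A_{k,\mathbf T}$ be the set of positions that are unmarked for $i$, have $i$-th tag $T_i\setminus\{k\}$, and have $j$-th tag $T_j$ for all $j\ne i$. By (5), its size is $\mu B\prod_j\pi(T_j)$, which does not depend on $k$. The server sends

$$\sum_{k\in T_1\cup\dots\cup T_{K_1}}L_{\mathbf d_k}[A_{k,\mathbf T}], \tag{6}$$

where brackets denote restriction to a set of positions.

If $T_i\ne\emptyset$, mirror site $i$ subtracts from (6) all terms at positions marked for $i$ and forwards the result. It also runs the MN delivery on its marked positions, with the requested functions in place of files.

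### C. Decodability

Let $k\in T_i$. In the forwarded signal, every remaining term of another user lies at a position that is unmarked for $i$ and whose $i$-th tag contains $k$. User $k$ cancels these terms and obtains $L_{\mathbf d_k}[A_{k,\mathbf T}]$. These sets cover all the unmarked positions it lacks. The MN delivery supplies the marked ones.

### D. Security and Privacy

We use the key superposition of [10], [1], with a separate pad on each link. Draw independent uniform vectors $\mathbf p_k\in\mathbb F_q^N$. Draw independent uniform pads $\xi_s$ for each server symbol $s$, and $\xi_{i,s}$ for each symbol $s$ sent by mirror site $i$. Put $\xi_s=0$ if the symbol originates at a mirror site.

Mirror site $i$ additionally stores all its differences $\xi_{i,s}-\xi_s$. If symbol $s$ delivers position $j$ to user $k\in\mathcal U_i$, that user stores $\xi_{i,s}+L_{\mathbf p_k}[j]$.

The delivery is run with $\mathbf q_k=\mathbf p_k+\mathbf d_k$ in place of $\mathbf d_k$, and $(\mathbf q_k)_k$ is sent on every link. The server adds $\xi_s$, and mirror site $i$ replaces it by $\xi_{i,s}$. User $k$ obtains $\xi_{i,s}+L_{\mathbf q_k}[j]$ and subtracts its stored symbol.

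Given $(\mathcal D,\mathcal W)$, the vectors $\mathbf q_k$ are uniform and every other transmitted symbol carries its own independent pad. This proves (2).

The library, the pads and $(\mathbf q_k)_k$ are jointly independent of $\mathcal D$. Together with $(\mathbf d_k)_{k\in\mathcal C}$, they determine everything observed in (3). This proves (3).

**Remark 1.** Reusing the server's pads would not give (2). In [1, Example 3], the two mirror signals with label 1 differ by $L_{\mathbf q_{2,1},1}$, so a wiretapper of both links learns a function of the library.

### E. Performance

The server load is $\mu(1-p_0^{K_1})=\rho_1(x)$. Each mirror site forwards $\mu(1-p_0)=\bar m(1-x)g(x)$ files and originates $m_1r_c(v)$ files.

The keys occupy at most $K_2$ files per mirror site and one file per user, so they do not affect the limiting memory ratios. The header of $KN$ symbols is negligible when $B/N\to\infty$. ∎

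## V. Proof of Theorem 2

We need the following estimates, proved in the Appendix.

**Lemma 1.** Let $m_1,x,v\in[0,1]$.

(a) $r_c(v)\le(1-v)g(v)$, $\ xg(x)\le1$, and $g(x/2)\le2g(x)$.

(b) $\frac{x}{1-x}\rho_1(x)$ is nondecreasing on $[0,1)$ and at most $\bar m$.

(c) $\rho_1(x)\le2\sum_{k=1}^K\big(1-\lceil k/K_2\rceil m_1-k\bar m x\big)^+$.

(d) If $x\ge2v$ and $u=\min\{\frac14,\,v+\frac3{4K_2}\}$, then $g(x)\le1/u$ and $r_c(v)\le(1-v)/u$.

Fix a sequence of codes achieving a tuple in $\mathcal R$. Decoding is error-free, so we may fix $P$ and treat the codes as deterministic. Define the *overlap*

$$z_N=\frac1{NK}\sum_i\sum_{k\in\mathcal U_i}I(Z_i;\widetilde Z_k).$$

Pass to a subsequence along which $z_N\to z\in[0,m_2]$. We will show that a large overlap raises $R_1$ and a small overlap raises $R_2$.

### A. Batches with Held Demands

For each code, choose a mirror site whose average overlap is at most $z_N$. Call its cache $Z$ and label its users by $[K_2]$. All other users request $W_1$. Every signal $Y$ of this mirror site satisfies

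$$H(Y)\le R_2+o(1),\qquad H(Y\mid Z)\le R_1+o(1). \tag{7}$$

Choose integers $1=n_0\le n_1\le\dots\le n_{K_2}$ with $n_{j-1}/n_j\to0$ and $n_{K_2}/N\to0$, for example $n_j=\lfloor N^{j/(K_2+1)}\rfloor$.

A *$j$-batch* $V$ consists of the mirror signals for $n_j$ single-file demand vectors, drawn as follows. Choose a uniform $j$-subset $\mathcal S\subseteq[K_2]$ of *held* users. Each held user requests one uniformly chosen file throughout the batch. The other users' requests are independent and uniform. Entropies are computed for fixed demands, and $\mathbb E$ averages over the demands. Keeping some demands fixed over many transmissions is an idea used in [4].

For any function $U$ of the library, put

$$h(U)=\frac1{NK_2}\sum_kH(\mathcal W\mid U,\widetilde Z_k),$$

$$\psi_j=\frac{\mathbb E H(V\mid U)}{n_j},\qquad
\lambda_j=\frac1{jn_j}\,\mathbb E\sum_{k\in\mathcal S}I(V;\widetilde Z_k\mid U).$$

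**Lemma 2.** The following hold uniformly in $U$.

(a) For $j\in[K_2]$, $\ \lambda_j\ge h(U)-(\psi_{j-1}-\psi_j)-o(1)$.

(b) Let $0<\sigma<1$, $\ 0<\kappa\le\sigma/\ln\frac1{1-\sigma}$ and $\theta=R_2/(\sigma K_2)$. There is a distribution of $j$, not depending on $U$, for which $G(U)=\mathbb E[I(V;U)/n_j]$ satisfies

$$\frac1{K_2}\sum_k\big[G(U,\widetilde Z_k)-G(U)\big]\ge\kappa\big(h(U)-\theta\big)-o(1). \tag{8}$$

*Proof.* (a) Write a $(j-1)$-batch as $(V',Y)$, where $Y$ is its last signal. Choose a user $k$ uniformly among those not held, and let $d$ be its request in $Y$. The demand vectors are exchangeable, so the expected terms in the chain rule for $H(V',Y\mid U)$ are nonincreasing. Since user $k$ decodes $W_d$,

$$\psi_{j-1}\ge\mathbb EH(Y\mid U,V')\ge\mathbb EH(W_d\mid U,V',\widetilde Z_k)+\mathbb EH(Y\mid U,V',\widetilde Z_k,W_d).$$

The index $d$ is uniform and independent of the demands in $V'$. So the first term on the right is at least

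$$\frac1N\mathbb EH(\mathcal W\mid U,V',\widetilde Z_k)\ge h(U)-O(n_{j-1}/N).$$

Now form a $j$-batch $V$ by keeping the held requests of $(V',Y)$, holding user $k$ at $d$, and drawing the other requests afresh. Each signal of $V$ can replace $Y$ in the second term without changing its value. By subadditivity, that term is at least

$$\frac1{n_j}\mathbb EH(V\mid U,V',\widetilde Z_k,W_d)\ge\frac{\mathbb EH(V\mid U,\widetilde Z_k)-O(n_{j-1})}{n_j}=\psi_j-\lambda_j-o(1).$$

(b) Let $\omega_j$ be the length of $(j-1,j]\cap[(1-\sigma)K_2,K_2]$. These weights are nondecreasing and lie in $[0,1]$. They satisfy $\sum_j\omega_j=\sigma K_2$ and $\sum_j\omega_j/j\le\ln\frac1{1-\sigma}$.

Since $0\le\psi_j\le R_2+o(1)$, summation by parts gives $\sum_j\omega_j(\psi_{j-1}-\psi_j)\le R_2+o(1)$. Hence, by (a),

$$\sum_j\omega_j\lambda_j\ge\sigma K_2\,h(U)-R_2-o(1).$$

Choose each $j\in[K_2]$ with probability at least $\kappa\omega_j/(\sigma j)$, which is possible because these numbers sum to at most 1. Counting only held users, the left side of (8) is at least $\frac{\kappa}{\sigma K_2}\sum_j\omega_j\lambda_j$. ∎

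We iterate (8) as follows. Start with a constant $U_0$. Given $U_l$, append a realization of a batch whose average value of $I(V;\widetilde Z_k\mid U_l)$ over $k$, per signal, is at least its expectation. Call the result $U_{l+1}$.

Let $a_lN$ be the number of signals in $U_l$, let $\Delta_l=a_{l+1}-a_l$, and put $\zeta_l=\frac1{NK_2}\sum_kH(\widetilde Z_k\mid U_l)$. Then $1/N\le\Delta_l\le n_{K_2}/N=o(1)$, and

$$\zeta_l-\zeta_{l+1}\ge\kappa\Delta_l\big(h(U_l)-\theta-o(1)\big). \tag{9}$$

### B. Lower Bounds in Terms of the Overlap

**Lemma 3.**

(a) $R_1\ge\sum_{k=1}^K\big(1-\lceil k/K_2\rceil m_1-k(m_2-z)\big)^+$ and $R_2\ge\sum_{k=1}^{K_2}(1-km_2)^+$.

(b) For every $a>0$,

$$\frac23\Big[1-m_2-\Big(\frac a2+\frac7{4K_2}\Big)R_2\Big]\le\frac za+R_1.$$

(c) If $z=0$, then $R_2\ge R_1+K_2(1-m_2-R_1)$.

*Proof.* (a) This is the successive decoding argument of [4], [14]. Order the mirror sites at random, and list the users site by site, in random order within each site. Let the requests $d_k$ be independent and uniform. Let $C_k$ consist of the caches of the first $k$ users, the caches of their mirror sites, and $W_{d_1},\dots,W_{d_{k-1}}$.

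Decodability gives $H(X\mid C_k)=H(W_{d_k}\mid C_k)+H(X\mid C_k,W_{d_k})$. Hence $H(X)\ge\sum_kH(W_{d_k}\mid C_k)$. Each term is nonnegative, and

$$\mathbb EH(W_{d_k}\mid C_k)\ge1-\frac{\mathbb EH(C_k)}N\ge1-\lceil k/K_2\rceil m_1-k(m_2-z)-o(1).$$

The same argument for one mirror signal, using only user caches, bounds $R_2$.

(b) Take $\sigma=4/7$ and $\kappa=2/3$, which is allowed since $\ln(7/3)<6/7$. For bounded $a_l$, (7) gives $h(U_l)\ge1-m_2-a_lR_2-o(1)$. Also $I(\widetilde Z_k;U_l)\le I(\widetilde Z_k;Z)+H(U_l\mid Z)$, so $\zeta_0-\zeta_l\le z+a_lR_1+o(1)$.

Sum (9) until $a_l$ first reaches $a$, and let $N\to\infty$. This gives $\kappa\int_0^a(1-m_2-bR_2-\theta)\,db\le z+aR_1$, which is the claim.

(c) Put $\delta=\max\{z_N,1/N\}^{1/(K_2+1)}$ and choose $n_j=\lceil N\delta^{K_2+1-j}\rceil$ for $j\ge1$. These lengths are admissible, and $Nz_N/n_1\to0$. For constant $U$ we have $h(U)\ge1-m_2-o(1)$ and

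$$\lambda_j\le R_1+Nz_N/n_j+o(1)=R_1+o(1).$$

Sum Lemma 2(a) over $j$, using this bound for $j<K_2$ and $\lambda_{K_2}\le\psi_{K_2}$ for the last term. In the limit, $R_2\ge K_2(1-m_2)-(K_2-1)R_1$. ∎

### C. Comparison with the Scheme

Let $x^*$ be the largest $x\in[0,1]$ with $\bar m x\le m_2-z$. Lemmas 1(c) and 3(a), together with $\rho_1(1)=0$, give

$$\rho_1(x^*)\le2R_1,\qquad(1-m_2)g(m_2)\le2R_2,\qquad1-m_2\le R_2. \tag{10}$$

The middle inequality uses Lemma 1(c) with $K_1=1$ and $m_1=0$. Since $\rho_1$ is nonincreasing and $x_0\ge x^*$, part (a) of the theorem follows.

For part (b), we find $x,v$ with $\bar m x+m_1v=m_2$, $\rho_1(x)\le4R_1$ and $\rho_2(x,v)\le4R_2$. If $\rho_1(m_2)\le4R_1$, then $x=v=m_2$ works by Lemma 1(a) and (10).

Otherwise $0<m_1<1$, and there is $x\in(m_2,x^*]$ with $\rho_1(x)=4R_1$. Put $v=(m_2-\bar m x)/m_1\in[0,m_2)$, so that

$$1-m_2=\bar m(1-x)+m_1(1-v). \tag{11}$$

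**Case 1: $v\ge m_2/2$.** By Lemma 1(a), (10) and (11),

$$\rho_2(x,v)\le(1-m_2)g(v)\le2(1-m_2)g(m_2)\le4R_2.$$

**Case 2: $v<m_2/2$.** Then $x>2v$, and Lemma 1(d) gives $\rho_2(x,v)\le(1-m_2)/u$. It remains to prove

$$4uR_2\ge1-m_2. \tag{12}$$

For $u=1/4$ this follows from (10). Assume $u=v+\frac3{4K_2}<\frac14$. We first show that

$$z+4vR_1\le m_1v. \tag{13}$$

By the definition of $x^*$, we have $z\le m_1v-\bar m(x^*-x)$. This proves (13) when $R_1=0$.

If $R_1>0$, then $x<1$ and $\rho_1(x^*)\le\rho_1(x)/2$. Lemma 1(b) then forces $x^*\ge2x/(1+x)$, so

$$0\le z\le m_1v-\bar m\,\frac{x(1-x)}{1+x}. \tag{14}$$

The condition $2v<m_2$ means $v<\bar m x/(1+\bar m)$. Combined with (14), it gives $\frac{1-x}{1+x}<\frac{1-\bar m}{1+\bar m}$, that is, $\bar m<x$. Hence $v<x^2/(1+x)$. Lemma 1(b) also gives $4R_1\le\bar m(1-x)/x$. Therefore $4vR_1\le\bar m x(1-x)/(1+x)$, and (13) follows from (14).

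Apply Lemma 3(b) with $a=4v$. By (13) and (11),

$$\frac23\Big[1-m_2-\Big(2v+\frac7{4K_2}\Big)R_2\Big]\le\frac{m_1}4\le\frac{1-m_2}{4(1-v)}.$$

If $v=0$, then (13) and (14) force $z=R_1=0$, and the same inequality follows by letting $a\to0$.

Now $2v+\frac7{4K_2}=\frac{7u-v}3$, and $\frac1{1-v}\le1+\frac43v$ for $v\le\frac14$. Thus

$$\frac{7u-v}3\,R_2\ge\Big(\frac58-\frac v2\Big)(1-m_2).$$

Finally, $v\le u\le\frac14$ gives

$$4u\Big(\frac58-\frac v2\Big)-\frac{7u-v}3=\frac u6+\frac v3-2uv\ge0.$$

This proves (12), and Theorem 1 completes the proof. ∎

## VI. Proof of Theorem 3

For (a), take $x=\bar m/(\bar m+R)$ and $v=m_1/(m_1+R_2-R)$ in Theorem 1. The user memory ratio is $\Gamma(R_1,R_2)$. Lemma 1(a) and (b) give $\rho_1\le R$ and $\rho_2\le R_2$.

For (b) and (c), fix $0<\sigma<1$ and use Lemma 2 with $\kappa=1-\sigma$. We prove

$$m_2\ge\kappa\,\Gamma(cR_1,cR_2)-\theta, \tag{15}$$

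with $c=1$ for linear placement and $c=2$ in general. Since $\Gamma\le1$, both claims follow by taking $\sigma=\sqrt{R_2/K_2}$. If $R_2\ge K_2$ they are trivial, and if $R_2=0$ we let $\sigma\to0$.

### A. Linear Placement

Identify each cache with a subspace of the space $\Omega$ of linear forms in the library. Normalize dimension so that $\dim\Omega=1$.

On subspaces $A$, the function $H(A)$ is modular and $H(V,A)$ is submodular, whether or not $V$ is linear. So the function $G$ of Lemma 2 satisfies

$$G(A+A')+G(A\cap A')\ge G(A)+G(A'). \tag{16}$$

It is nondecreasing, with $G(0)=0$. By (7), $G(\Omega)\le R_2+o(1)$ and $G(\Omega)-G(Z)\le R_1+o(1)$.

We use a slope filtration in the manner of Harder and Narasimhan [15]. Start from $E_0=0$. Until $\Omega$ is reached, choose $E_j\supsetneq E_{j-1}$ to maximize

$$\mu_j=\frac{G(E_j)-G(E_{j-1})}{e_j},\qquad e_j=\dim E_j-\dim E_{j-1}.$$

Maximality gives $\mu_1\ge\mu_2\ge\dots\ge0$. For a subspace $A$, put

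$$e_j(A)=\dim\big((A\cap E_j)+E_{j-1}\big)-\dim E_{j-1}\in[0,e_j].$$

Then, for every $l$,

$$\dim(A+E_l)-\dim E_l=\sum_{j>l}e_j(A),\qquad G(A+E_l)-G(E_l)\le\sum_{j>l}\mu_je_j(A). \tag{17}$$

To see this, put $A_j=(A\cap E_j)+E_l$ for $j\ge l$. For $j>l$ we have $A_j\cap E_{j-1}=A_{j-1}$. Hence $\dim A_j-\dim A_{j-1}=e_j(A)$, and (16) gives

$$G(A_j)-G(A_{j-1})\le G(A_j+E_{j-1})-G(E_{j-1})\le\mu_je_j(A).$$

Summing over $j$ proves (17).

Let $\alpha_j$ be the average of $e_j(\widetilde Z_k)$ over the $K_2$ users. Then $h(E_l)=\sum_{j>l}(e_j-\alpha_j)$. By (8) and (17), for every $l$,

$$\sum_{j>l}\big[(\mu_j+\kappa)\alpha_j-\kappa e_j\big]\ge-\kappa\theta-o(1).$$

The weights $1/(\mu_j+\kappa)$ are nondecreasing in $j$ and at most $1/\kappa$. Summation by parts therefore gives

$$m_2+o(1)\ge\sum_j\alpha_j\ge\kappa\sum_j\frac{e_j}{1+\mu_j}-\theta-o(1). \tag{18}$$

Since $\dim Z\le m_1+o(1)$, we can choose $\beta_j\in[e_j(Z),e_j]$ with $\sum_j\beta_j=m_1+o(1)$. By (17),

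$$R':=\sum_j\mu_j(e_j-\beta_j)\le G(\Omega)-G(Z)\le R_1+o(1),\qquad \sum_j\mu_j\beta_j\le R_2-R'+o(1).$$

Apply Jensen's inequality separately with the weights $e_j-\beta_j$ and $\beta_j$:

$$\sum_j\frac{e_j}{1+\mu_j}\ge\frac{\bar m^2}{\bar m+R'}+\frac{m_1^2}{m_1+R_2-R'}-o(1).$$

The sum of the two fractions is convex in $R'$ and is minimized at $R'=\bar mR_2$. So it is at least $\Gamma(R_1,R_2)-o(1)$. With (18), this proves (15) for $c=1$.

### B. Arbitrary Placement

Consider the sequence $U_l$ in (9). For bounded $a_l$, (7) gives

$$\frac1NH(\mathcal W\mid U_l)\ge\max\{0,\ 1-a_lR_2,\ \bar m-a_lR_1\}-o(1)=w(a_l)-o(1),$$

where $w(a)=(\bar m-aR)^++\big(m_1-a(R_2-R)\big)^+$ and $R$ is as in (4). Since $h(U_l)=H(\mathcal W\mid U_l)/N-\zeta_l$ and $\zeta_l\ge0$, (9) yields

$$\zeta_{l+1}\le e^{\kappa\Delta_l}\zeta_l-\kappa\Delta_l\big(w(a_l)-\theta-o(1)\big).$$

Multiply by $e^{-\kappa a_{l+1}}$ and sum over $a_l\le a$. Let $N\to\infty$ and then $a\to\infty$, to get

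$$m_2\ge\int_0^\infty\kappa e^{-\kappa a}w(a)\,da-\theta.$$

For $p,\rho>0$ put $s=\kappa p/\rho$. The inequality $1-e^{-s}\le2s/(2+s)$ gives

$$\int_0^\infty\kappa e^{-\kappa a}(p-a\rho)^+da=p\Big(1-\frac{1-e^{-s}}s\Big)\ge\frac{ps}{s+2}\ge\frac{\kappa p^2}{p+2\rho}.$$

The final bound also holds for $\rho=0$. Applying it to the two terms of $w$ proves (15) for $c=2$. ∎

## VII. Proof of Theorem 4

We use the following case of [4, Theorem 4]. Let $t$ be an integer with $K/2\le t\le K-1$. For all sufficiently large $N$, every single-layer scheme with $K$ users, memory ratio $m$ and vanishing error probability has load at least

$$\frac{2K-t+1}{t+1}-\frac{K(K+1)}{t(t+1)}\,m. \tag{19}$$

In our system, user $k\in\mathcal U_i$ can decode from $X$ and $(Z_i,\widetilde Z_k)$. The average entropy of these pairs is at most $N(t/K-z+o(1))$. Concatenate many independent copies of the code, using all permutations of the users equally often, and compress each cache to its entropy. This gives a single-layer scheme with vanishing error, so (19) yields

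$$R_1\ge R_1^{\rm G}+\frac{K(K+1)}{t(t+1)}\,z.$$

Hence $R_1\ge R_1^{\rm G}$, and equality forces $z=0$. Lemma 3(c) then gives

$$R_2\ge R_1^{\rm G}+K_2m_1-K_2\Big(\frac{K-t}{t+1}-\frac{K-t}K\Big).$$

The theorem follows because $R_2^{\rm G}\le R_1^{\rm G}+K_2m_1$. ∎

## VIII. Conclusion

We showed that the overlap between mirror and user caches governs a tradeoff between the two layers that no code can avoid. For large libraries, a secure and private scheme attains this tradeoff within a factor of 4 for all network sizes and memory ratios. Under linear placement it becomes exactly optimal as $K_2\to\infty$. We did not optimize the subpacketization, and we do not determine the exact region for finite $K_2$, for finite $N$, or for nonlinear placement.

## Appendix: Proof of Lemma 1

Write $n=K_2$. Chebyshev's sum inequality gives

$$n-g(x)=x\sum_{j=0}^{n-1}(n-1-j)(1-x)^j\ge\tfrac12(n-1)\,x\,g(x).$$

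Hence

$$\frac1{g(x)}\ge\frac1n+\frac{(n-1)x}{2n}. \tag{20}$$

**(a)** If $T$ is binomial with parameters $(n,v)$, then $\mathbb E\,r_c(T/n)=(1-v)g(v)$. Jensen's inequality gives the first claim. The other two follow from $xg(x)=1-(1-x)^n$.

**(b)** The coefficients $\bar m^{\lceil k/n\rceil}$ are nonincreasing in $k$. So $\rho_1$ is a nonnegative combination, with total weight $\bar m$, of the functions $\sum_{k=1}^j(1-x)^k=\frac{1-x}x\big(1-(1-x)^j\big)$.

**(c)** Put $y=\bar m x$, $\ m=m_1+y$, $\ \ell_k=1-\lceil k/n\rceil m_1-ky$ and $f_k=\bar m^{\lceil k/n\rceil}(1-x)^k$. The cases $m=0$ and $m=1$ are immediate, so assume $0<m<1$.

Since $\ell_k\le\bar m$, we have $\ell_{k+1}\le\ell_kf_{k+1}/f_k$. Thus $\ell_k^+/f_k$ is nonincreasing, and it suffices to prove $\sum\ell_k^+\ge\frac12\sum f_k$ with both sums over all $k\ge1$. We have

$$\sum_{k\ge1}f_k=\frac{1-m}{y+m_1/g(x)}. \tag{21}$$

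We also use the arithmetic-series bound $\sum_{j\ge1}(b-jy)^+\ge b(b-y)/(2y)$, valid for $b\ge0$ and $y>0$.

If $nx\ge1$, this bound with $b=\bar m$ shows that the first $n$ terms $\ell_k^+$ sum to at least $(1-m)/(2x)$. By (a), the value in (21) is at most $(1-m)/x$, as required.

If $nx<1$, put $D=m_1+ny<1$ and $\eta=m_1(n-1)x<1$. Write $1=iD+b$ with $i$ an integer and $0\le b<D$. The first $in$ terms $\ell_k$ sum to $Q(1)-Q(b)$, where $Q(s)=ns(s-m)/(2D)$. If $b\le m$, then $Q(b)\le0$. Otherwise the next $n$ terms $\ell_k^+$ sum to at least $(b-m_1)(b-m)/(2y)$, and

$$Q(b)-\frac{(b-m_1)(b-m)}{2y}=\frac{m_1(b-m)(D-b)}{2Dy}\le\frac{m_1(n-1)^2y}{8D}\le\frac\eta4\,Q(1).$$

The last step uses $1-x>(n-1)/n$. In both cases $\sum\ell_k^+\ge(1-\eta/4)Q(1)$. On the other hand, (20) and (21) give

$$\sum f_k\le\frac{n(1-m)}{D+\eta/2}\le\frac{2Q(1)}{1+\eta/2}\le2\Big(1-\frac\eta4\Big)Q(1).$$

**(d)** If $n\le3$, the claims follow from $g\le n$ and (a). Otherwise, since $r_c(v)/(1-v)$ is nonincreasing, we may decrease $v$ until $u=v+\frac3{4n}$. By (20),

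$$\frac1{g(x)}\ge v+\frac{1-v}n\ge u.$$

Put $s=nv$ and $j=\lfloor s\rfloor$. Linear interpolation gives

$$r_c(v)=\frac{n-s}{s+1}+\frac{(n+1)(s-j)(j+1-s)}{(s+1)(j+1)(j+2)},$$

whereas

$$\frac{1-v}u=\frac{n-s}{s+1}+\frac{n-s}{4(s+1)(s+3/4)}.$$

Since $u\le\frac14$, we have $n-s\ge\frac34(n+1)$. It therefore suffices to check that

$$\frac{(s+3/4)(s-j)(j+1-s)}{(j+1)(j+2)}\le\frac3{16}.$$

For $j\ge1$ the left side is at most $\frac18$. For $j=0$ it is at most $\frac12\big(\frac4{27}+\frac3{16}\big)<\frac3{16}$. ∎

## References

[1] Y. Kong, Y. Wu, and M. Cheng, "Hierarchical cache-aided linear function retrieval with security and privacy constraints," arXiv:2209.03633, 2022.

[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[3] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, 2015.

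[4] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, 2019.

[5] N. Karamchandani, U. Niesen, M. A. Maddah-Ali, and S. Diggavi, "Hierarchical coded caching," *IEEE Trans. Inf. Theory*, 2016.

[6] L. Zhang, Z. Wang, M. Xiao, G. Wu, Y.-C. Liang, and S. Li, "Decentralized caching schemes and performance limits in two-layer networks," *IEEE Trans. Veh. Technol.*, 2018.

[7] K. Wang, Y. Wu, J. Chen, and H. Yin, "Reduce transmission delay for caching-aided two-layer networks," *Proc. IEEE ISIT*, 2019.

[8] A. Sengupta, R. Tandon, and T. C. Clancy, "Fundamental limits of caching with secure delivery," *IEEE Trans. Inf. Forensics Security*, 2015.

[9] K. Wan, H. Sun, M. Ji, D. Tuninetti, and G. Caire, "On the optimal load-memory tradeoff of cache-aided scalar linear function retrieval," *IEEE Trans. Inf. Theory*, 2021.

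[10] Q. Yan and D. Tuninetti, "Key superposition simultaneously achieves security and privacy in cache-aided linear function retrieval," *IEEE Trans. Inf. Forensics Security*, 2021.

[11] Rashid Ummer N. T. and B. S. Rajan, "Hierarchical coded caching with low subpacketization and coding delay using combinatorial t-designs," arXiv:2405.12747.

[12] R. Pandey, C. Rajput, and B. S. Rajan, "Coded caching for hierarchical two-layer networks with coded placement," arXiv:2312.15024; and "Hierarchical coded caching in high memory regime with coded placement," arXiv:2501.11502.

[13] E. Peter, K. K. K. Namboodiri, and B. S. Rajan, "Coded caching with shared caches and private caches," arXiv:2209.00299.

[14] C.-Y. Wang, S. Saeedi Bidokhti, and M. Wigger, "Improved converses and gap results for coded caching," arXiv:1702.04834.

[15] G. Harder and M. S. Narasimhan, "On the cohomology groups of moduli spaces of vector bundles on curves," *Math. Ann.*, 1975.
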